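# The Tail Capacity of Deep Generative Models with Arbitrary Independent Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz generators with Gaussian or log-concave latent variables produce light tails. We determine the heaviest tails available under every prior with independent coordinates. For $d$ independent copies of an arbitrary real random variable, we give a formula, in terms of its quantiles, for the largest deviation that a Lipschitz generator can produce at each probability level. The upper and lower bounds match up to absolute constant factors in both the deviation and the probability. They hold for every $d$ and require no density, moment or convexity assumption. A variational version covers independent latent variables in general metric spaces. We deduce a necessary and sufficient condition for a family of generators to be universal. At a fixed Lipschitz constant, universality holds exactly when the prior satisfies no Poincaré inequality.

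**Keywords:** concentration of measure, deep generative models, heavy tails, optimal transport, product measures, universality

## 1. Introduction

A deep generative model draws a latent vector $z$ from a prior and returns $\hat f(z)$, where $\hat f$ is a fitted neural network. The coordinates of $z$ are usually independent. When rare events matter, as in finance or anomaly detection, one needs to know how the prior limits the tails of the output.

Tam and Dunson (2025) showed that the limits are severe for the usual priors. Finite networks are Lipschitz, so Gaussian latent variables give sub-Gaussian samples, however many of them are used. Log-concave priors and priors on positively curved manifolds behave similarly. Their discussion raises two further matters: sub-Gaussian latent variables, for which dimension-free bounds fail, and the design of priors for heavy-tailed data. Both lead to one question. Given a prior, a latent dimension $d$ and a Lipschitz constant $\mathcal L$, how heavy can the generated tails be?

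We answer this question for all priors with independent coordinates. We begin with identically distributed real coordinates and define a quantity $K_d(u)$ from the lengths of the prior's equal-tailed intervals. Up to absolute constants, no generator deviates from its median by more than $\mathcal LK_d(u)$ with probability above $e^{-u}$, and one generator attains this deviation for all $u$ at once. We then allow the coordinates to have different distributions and to lie in general metric spaces. Finally, we characterize when the generators can approximate every target distribution.

The results show that the tails of the prior are only part of the answer. Gaps in its support and zeros of its density also let the latent dimension substitute for the Lipschitz constant. Random signs have lighter tails than Gaussian variables, yet they give universal generators whenever $\mathcal Ld^{1/4}\to\infty$. Gaussian variables require $\mathcal L\to\infty$.

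### 1.1 Related work

Wiese et al. (2019) and Jaini et al. (2020) show that a fixed Lipschitz map cannot make the asymptotic tail class heavier. Huster et al. (2021) use heavy-tailed priors in response. Tam et al. (2026) obtain gradient lower bounds under log-concave priors.

Concentration that is uniform in $d$ has been characterized. Its Gaussian form is equivalent to Talagrand's transport inequality (Gozlan, 2009), and its weakest form is equivalent to the Poincaré inequality (Gozlan et al., 2015). Muckenhoupt (1972) and Gozlan (2012) give explicit criteria on the line. Alon et al. (1998) and Yu (2024) identify concentration exponents asymptotically as $d\to\infty$.

Bounds that depend on $d$ are available for particular classes. These include heavy-tailed laws (Barthe et al., 2005; Cattiaux et al., 2010) and bounded spaces (Ozawa and Shioya, 2015). Shioya (2026) studies densities with a power-type zero. For sums of independent variables, two-sided estimates valid for all distributions are due to Latała (1997) and Hitczenko and Montgomery-Smith (2001). To our knowledge, Theorems 1 and 2 are the first such estimates for the class of all Lipschitz functions.

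Our upper bounds use the coupling of Marton (1986, 1996) and refine the transport inequality of Talagrand (1996) for the exponential law. The main new steps are a converse to Marton's argument that holds at every $d$ and loses only a constant factor in probability, and the solution on the line of the resulting variational problem.

## 2. Preliminaries

### 2.1 Deep neural networks

A finite network is a feed-forward network with finitely many layers and units, Lipschitz activations and an affine output layer. Every finite network is Lipschitz for the Euclidean norm. The following converse is standard; see Eckstein (2020) for a closely related statement.

**Proposition 1.** *Every $\mathcal L$-Lipschitz map $\mathbb R^n\to\mathbb R^p$ is a limit, uniformly on compact sets, of $\mathcal L$-Lipschitz finite networks with rectified linear units.*

Goujon (2026) and Murari et al. (2026) show that, for $\mathcal L=1$, every weight matrix can also be taken to have spectral norm at most one. Our proofs do not need this refinement.

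### 2.2 Deep generative modeling

The latent vector $z=(z_1,\ldots,z_d)$ has independent coordinates, and the generated sample is $\hat f(z)\in\mathbb R^p$. We measure deviations from a median, written $\operatorname{med}$, since means need not exist. We write $\operatorname{KL}$ for the Kullback–Leibler divergence, $S^{p-1}$ for the unit sphere and $x_+=\max(x,0)$. The symbols $C,c>0$ denote absolute constants that may change between occurrences. Subscripts indicate any dependence on parameters.

## 3. Tail Capacity of Deep Generative Models

Suppose first that the $z_i$ have a common law $P$ on $\mathbb R$, with quantile function $F^{-1}$. Put

$$
D(s)=F^{-1}(1-e^{-s}/2)-F^{-1}(e^{-s}/2)\quad(s>0),\qquad D(s)=0\quad(s\le0).
$$

Thus $D(s)$ is the length of the equal-tailed prior interval of level $1-e^{-s}$. For $h\ge0$ and integers $k\ge0$, let

$$
\theta(h)=\min(h,h^2),\qquad w_k(h)=\int_{k-1}^{k+1}\{D(s+h)-D(s)\}^2\,ds .
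$$

**Definition 1 (Tail capacity).** An *allocation* consists of a set of integers $k\ge0$ and, for each of them, an integer $1\le n_k\le de^{-k}$ and a real number $h_k\ge1/n_k$. For $u\ge1$, define

$$
K_d(u)^2=\sup\Big\{\sum_k n_kw_k(h_k):\ \sum_k n_k\theta(h_k)\le u\Big\},
$$

where the supremum is over allocations.

About $de^{-k}$ latent coordinates lie at depth $k$ in the tail of the prior. Moving $n$ of them deeper by $h$ costs about $n\theta(h)$ in log-probability and covers a squared distance of about $nw_k(h)$. The capacity is the greatest distance that a budget $u$ can buy. It is always finite, since $k\le\log d$ and $h_k\le u$.

**Theorem 1 (Deep Generative Models with Arbitrary Real Priors).** *Let $z_1,\ldots,z_d$ be independent with any common law on $\mathbb R$, and let $\mathcal L>0$.*

*(a) For every $\mathcal L$-Lipschitz $\hat f:\mathbb R^d\to\mathbb R^p$, every $\xi\in S^{p-1}$ and every $u\ge1$,*

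$$
\Pr\big[\,|\xi^T\hat f(z)-\operatorname{med}\{\xi^T\hat f(z)\}|>C\mathcal LK_d(u)\big]\le Ce^{-u}.
$$

*(b) There is an $\mathcal L$-Lipschitz $f:\mathbb R^d\to\mathbb R$ such that, for every $y\in\mathbb R$ and every $u\ge1$,*

$$
\Pr\{|f(z)-y|\ge c\mathcal LK_d(u)\}\ge ce^{-u}.
$$

*For each $U<\infty$, some $\mathcal L$-Lipschitz finite network satisfies this bound for all $1\le u\le U$.*

The constants do not depend on the prior. The exponent of $e^{-u}$ is the same in both parts, so the theorem distinguishes polynomial tails of different indices.

Part (a) also applies to denoising diffusion samplers with $T$ steps whose initial and noise coordinates are independent with law $P$. The reduction of Tam and Dunson (2025) writes such a sampler as one Lipschitz function of $d=p(T+1)$ variables.

### 3.1 General latent spaces

Now let $z_i$ have law $P_i$ on a complete separable metric space $(\mathcal X_i,\rho_i)$, and give the product the distance $(\sum_i\rho_i^2)^{1/2}$. This includes vector-valued blocks, discrete codebooks and manifolds of any curvature. For $r>0$, define on each factor

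$$
\delta_r(x,y)=\min\{1,\rho_i(x,y)^2/r^2\},\qquad T_r(Q_i,P_i)=\inf E\{\delta_r(x,y)\},
$$

where the infimum is over couplings of $x\sim Q_i$ and $y\sim P_i$.

**Definition 2 (Transport radius).** For $u\ge1$, let $R(u)$ be the supremum of all $r>0$ for which there are probability measures $Q_1,\ldots,Q_d$ satisfying

$$
Q_i\le e^uP_i\ \text{ for all }i,\qquad \sum_i\operatorname{KL}(Q_i\|P_i)\le u, \tag{1}
$$

and $\sum_iT_r(Q_i,P_i)\ge1/32$. If there is no such $r$, put $R(u)=0$.

**Theorem 2 (Deep Generative Models with Independent Latent Variables).** *The radius $R(u)$ is finite, and the following hold.*

*(a) Every real $\mathcal L$-Lipschitz function $f$ on the product satisfies*

$$
\Pr\{f(z)>\operatorname{med}f(z)+\mathcal LR(u)\}\le2e^{-u}\qquad(u\ge1).
$$

*(b) There is a real $\mathcal L$-Lipschitz function $f$ such that*

$$
\Pr\{|f(z)-y|\ge c\mathcal LR(u)\}\ge ce^{-u}\qquad(y\in\mathbb R,\ u\ge1).
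$$

*If the factors are Euclidean, a finite network does the same on any bounded range of $u$.*

A generator can create arbitrary interactions among its inputs, whereas $R(u)$ involves only perturbations that keep them independent. The theorem says that these perturbations always determine the largest possible deviations.

## 4. Universal Generators

Let the $z_i$ have a common law $P$ on $\mathbb R^b$, and write $R_d(u)$ for the radius of $d$ copies. Fix positive numbers $\mathcal L_d$. We call the pair $\{P,(\mathcal L_d)\}$ *universal* if, for every $p$ and every distribution $\pi$ on $\mathbb R^p$, there are $\mathcal L_d$-Lipschitz finite networks $\hat f_d$ such that the law of $\hat f_d(z_1,\ldots,z_d)$ converges weakly to $\pi$.

**Theorem 3 (Criterion for Universality).** *The pair $\{P,(\mathcal L_d)\}$ is universal if and only if*

$$
\mathcal L_d\,R_{\lfloor d/n\rfloor}(3)\to\infty\quad\text{as }d\to\infty,\quad\text{for every fixed integer }n\ge1.
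$$

*When $b=1$, the same statement holds with $K_{\lfloor d/n\rfloor}(13)$ in place of $R_{\lfloor d/n\rfloor}(3)$.*

The criterion concerns only scalar outputs at one probability level. It nevertheless decides whether all targets can be approximated, including multivariate, multimodal and heavy-tailed ones.

**Corollary 1 (Fixed Lipschitz Constant).** *Let $\mathcal L_d=\mathcal L>0$ for all $d$. The pair is universal if and only if $P$ satisfies no Poincaré inequality.*

Under a Poincaré inequality, the outputs are sub-exponential uniformly in $d$. Every prior therefore either obeys a dimension-free light-tail theorem or is universal. This special case is a short step from Gozlan et al. (2015) and Gromov's notion of dissipation (see Shioya, 2016). Theorems 1 and 3 add the exact trade-off between $\mathcal L_d$ and $d$ for each real prior.

## 5. Illustrations

The table gives the order of $K_d(u)$ for $1\le u\le d$. Here constants may depend on the shape parameter. The calculations are in Section C. Several rows recover rates from the work cited in Section 1.1, now from a single formula.

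| Prior | Order of $K_d(u)$ |
|---|---|
| Gaussian | $u^{1/2}$ |
| Density $\propto\exp(-\lvert x\rvert^\beta)$, $0<\beta\le1$ | $u(u+\log d)^{1/\beta-1}$ |
| Student $t$ with $\kappa>0$ degrees of freedom | $(de^u)^{1/\kappa}$ |
| Density $\propto\lvert x\rvert$ on $[-1,1]$ | $\{u\log(ed/u)\}^{1/2}$ |
| Density $\propto\lvert x\rvert^a$ on $[-1,1]$, $a>1$ | $u^{1/2}(d/u)^{(a-1)/(4a+4)}$ |
| Uniform on $\{-1,1\}$ | $(du)^{1/4}$ |

A Cauchy target has deviations of size $1/\epsilon$ with probability of order $\epsilon$. Suppose $d\ge\log(1/\epsilon)\ge1$. Up to constants, a generator can produce such deviations if and only if

- $\mathcal L^2\ge\epsilon^{-2}/\log(1/\epsilon)$ for Gaussian latent variables;
- $\mathcal L^\kappa d\ge\epsilon^{1-\kappa}$ for Student latent variables;
- $\mathcal L^4d\ge\epsilon^{-4}/\log(1/\epsilon)$ for random signs.

For a sub-Gaussian prior of unit scale, $K_d(u)\le C\{(du)^{1/4}+u^{1/2}\}$ for all $d$ and $u$. Random signs attain the first term when $u\le d$, and Gaussian variables attain the second. This is therefore the sharp worst case for the sub-Gaussian class considered by Tam and Dunson. The resulting upper tail bound can also be obtained from the inequalities of Bolley and Villani (2005).

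For the mixture prior $\tfrac12N(-a,1)+\tfrac12N(a,1)$ with $a\ge2$,

$$
c/a\le K_d(1)\big/\min(d,e^{a^2})^{1/4}\le Ca .
$$

Up to factors of $a$, this prior behaves like random signs until $d$ reaches $e^{a^2}$, after which its capacity stops growing.

## 6. Discussion

For independent latent variables, the largest attainable tail can be computed from the prior before any network is fitted. The formula also shows when adding latent coordinates can compensate for a small Lipschitz constant.

Three limits should be kept in mind. Theorem 1 identifies the upper envelope of the attainable tails, and does not say that every law below it is attainable. Universality is a statement about weak convergence as $d$ grows, so at fixed $d$ a bounded prior still gives bounded samples. Finally, our lower bounds show that networks exist, without controlling their size or showing that training finds them. We have not optimized any constants.

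# Supplementary Material

## A. Preliminaries on Transport and Concentration

Write $\mathbf P=P_1\otimes\cdots\otimes P_d$. For $t>0$, let

$$
\alpha(t)=\sup\mathbf P(f\ge t),
$$

where the supremum is over $1$-Lipschitz functions having $0$ as a median. This function is nonincreasing and at most $1/2$. It tends to zero as $t\to\infty$, because a large ball contains almost all the mass.

If two sets $A,B$ are at distance at least $t$, then

$$
\alpha(t/2)\ge\min\{\mathbf P(A),\mathbf P(B)\}. \tag{2}
$$

To see this, centre $\operatorname{dist}(\cdot,A)$ at a median, and change its sign if that median exceeds $t/2$.

### A.1 Known results

**(A1) Kantorovich duality** (Villani, 2009, Theorem 5.10). The cost $T_r(Q,P)$ is the maximum of $\int\phi\,dQ-\int\psi\,dP$ over bounded measurable pairs with $\phi(x)-\psi(y)\le\delta_r(x,y)$. The maximum is attained by a conjugate pair. Since $0\le\delta_r\le1$, each function in that pair has oscillation at most one.

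**(A2) Marton's coupling** (Marton, 1996; Talagrand, 1996). Let $\mathbf Q$ be a law on the product, with successive conditional laws $Q_i^x=\mathbf Q(x_i\in\cdot\mid x_1,\ldots,x_{i-1})$. Then $\operatorname{KL}(\mathbf Q\|\mathbf P)=E_{\mathbf Q}\sum_i\operatorname{KL}(Q_i^x\|P_i)$. Coupling the coordinates optimally in turn gives $x\sim\mathbf Q$ and $y\sim\mathbf P$ with

$$
E\sum_i\delta_r(x_i,y_i)=E_{\mathbf Q}\sum_iT_r(Q_i^x,P_i).
$$

**(A3) Feige's inequality** (Feige, 2006). Let $X$ be a finite sum of independent nonnegative variables, each with mean at most one. For every $t>0$,

$$
\Pr(X<EX+t)\ge\min\{t/(1+t),1/13\}.
$$

**(A4) Dimension-free concentration** (Gromov and Milman, 1983; Gozlan et al., 2015). The law $P$ satisfies a Poincaré inequality if, for some $\lambda>0$ and all Lipschitz $g$,

$$
\lambda\operatorname{var}_P(g)\le\int|\nabla^-g|^2dP,\qquad |\nabla^-g|(x)=\limsup_{y\to x}\frac{\{g(x)-g(y)\}_+}{\|x-y\|}.
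$$

In that case $P^{\otimes d}\{\operatorname{dist}(\cdot,A)>t\}\le C\exp(-c\lambda^{1/2}t)$ for all $d$ and all $A$ with $P^{\otimes d}(A)\ge1/2$. Conversely, suppose that for some $t$ the supremum of these probabilities over $d$ and $A$ is less than $1/2$. Then $P$ satisfies a Poincaré inequality.

### A.2 Three lemmas

**Lemma 1 (Grouping).** *Let $x_1,\ldots,x_n\ge0$ and $\epsilon>0$. The indices can be divided into at most $1+2\sum_ix_i/\epsilon$ groups, each of which is a singleton or has sum at most $\epsilon$.*

*Proof.* Start from singletons, and merge two groups whenever their combined sum is at most $\epsilon$. At the end, at most one group has sum at most $\epsilon/2$. ∎

**Lemma 2 (Mixing).** *If $M=(P+Q)/2$, then $T_r(Q,P)\le12\,T_r(M,P)$.*

*Proof.* The function $T_r^{1/2}$ is the quadratic Wasserstein distance for a bounded metric. By convexity, $T_r(Q,M)\le T_r(Q,P)/2$. The triangle inequality gives $T_r(Q,P)^{1/2}\le(2+\sqrt2)\,T_r(M,P)^{1/2}$. ∎

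**Lemma 3 (One function for all levels).** *There is a $1$-Lipschitz $f$ with $\mathbf P(|f-y|\ge t/64)\ge\alpha(t)/4$ for all $t>0$ and $y\in\mathbb R$. On a Euclidean space, for every $\epsilon>0$, there is a $1$-Lipschitz finite network $\hat f$ with $\mathbf P(|\hat f-y|\ge t/128)\ge\alpha(t)/16$ for all $y$ and all $t$ such that $\alpha(t)\ge\epsilon$.*

*Proof.* We may assume that $\alpha$ is not identically zero. For $j\ge3$, let $t_j=\sup\{t:\alpha(t)>2^{-j}\}$, with $\sup\emptyset=0$. Let $j_1$ be the first index with $t_j>0$. Given $j_l$, let $j_{l+1}$ be the first index with $t_j>8t_{j_l}$, if there is one.

Put $\tau_l=t_{j_l}/2$, and choose a $1$-Lipschitz $f_l$ with median $0$ and $\mathbf P(f_l\ge\tau_l)>2^{-j_l}$. Let $f$ be the supremum of $(f_1)_+$ and the functions $(f_l-\tau_l/2)_+$ for $l\ge2$.

For $l\ge2$ we have $\tau_l/2>t_{j_{l-1}}$, so $\mathbf P(f_l>\tau_l/2)\le2^{-j_{l-1}}$. These bounds sum to at most $1/4$. Hence $\mathbf P(f=0)\ge1/4$, and $f$ is finite and $1$-Lipschitz.

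Suppose $\alpha(t)>0$, and take the least $j\ge3$ with $\alpha(t)>2^{-j}$. Then $2^{-j}\ge\alpha(t)/4$. If $l$ is the last index with $j_l\le j$, then $t\le t_j\le16\tau_l$. It follows that $\mathbf P(f\ge t/32)\ge\alpha(t)/4$. Every $y$ is at distance at least $t/64$ from either $0$ or $[t/32,\infty)$, which proves the first claim.

For the second claim, fix $t_0>0$ with $\alpha(t_0)\ge\frac12\sup\alpha$. By Proposition 1, choose $\hat f$ within $t_0/128$ of $f$ outside an event of probability $\epsilon/16$. Apply the first claim at $\max(t,t_0)$. ∎

## B. Proofs

We prove Theorem 2 before Theorem 1, which depends on it. In both proofs, scaling allows us to take $\mathcal L=1$.

### B.1 Proof of Proposition 1

Mollify the map and interpolate it affinely on a fine regular triangulation of a large cube. As the mesh shrinks, the values and derivatives of the interpolant converge uniformly to those of the mollified map. Precompose with the coordinatewise projection onto the cube, and multiply by a factor slightly below one. The result is $\mathcal L$-Lipschitz and has finitely many affine pieces. It is therefore a rectified linear network (Arora et al., 2018). ∎

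### B.2 A converse to Marton's argument

**Proposition 2.** *Let $u\ge1$ and $0<\eta\le1$. If $Q_1,\ldots,Q_d$ satisfy (1) and $\sum_iT_r(Q_i,P_i)\ge\eta$, then $\alpha(c_\eta r)\ge c_\eta e^{-u}$.*

*Proof.* **Step 1: separated sets.** Let $\widetilde{\mathbf Q}=\otimes_i\widetilde Q_i$ be any product law with $\sum_iT_r(\widetilde Q_i,P_i)\ge\tau$, where $0<\tau\le1$. Take optimal pairs $(\phi_i,\psi_i)$ from (A1). Put $\Phi(x)=\sum_i\phi_i(x_i)$ and $\Psi(y)=\sum_i\psi_i(y_i)$, and define

$$
A=\{\Psi<E_{\mathbf P}\Psi+\tau/4\},\qquad B=\{\Phi>E_{\widetilde{\mathbf Q}}\Phi-\tau/4\}.
$$

For $x\in B$ and $y\in A$, we have $\sum_i\delta_r(x_i,y_i)\ge\Phi(x)-\Psi(y)\ge\tau/2$. Apply (A3) to the variables $\psi_i-\inf\psi_i$ and to the variables $\sup\phi_i-\phi_i$. This gives

$$
\mathbf P(A)\ge\tau/13,\qquad \widetilde{\mathbf Q}(B)\ge\tau/13,\qquad \operatorname{dist}(A,B)\ge r(\tau/2)^{1/2}. \tag{3}
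$$

By (2), it remains to choose $\widetilde{\mathbf Q}$, with $\tau$ depending only on $\eta$, so that $\mathbf P(B)\ge c_\eta e^{-u}$.

Let $\Lambda\ge4$ be a constant depending only on $\eta$, to be fixed in Step 3. If $u\le2\Lambda$, take $\widetilde Q_i=Q_i$ and $\tau=\eta$. The data processing inequality gives $u\ge\widetilde{\mathbf Q}(B)\log\{1/\mathbf P(B)\}-\log2$, so $\mathbf P(B)\ge c_\eta$. From now on, assume $\lambda=u/\Lambda>2$.

**Step 2: moderate and large likelihood ratios.** Put $g_i=dQ_i/dP_i$, $G_i=\{g_i>e^\lambda\}$ and $a_i=Q_i(G_i)$. The function $N(x)=x\log x-x+1$ is nonnegative, so

$$
\operatorname{KL}(Q_i\|P_i)=\int N(g_i)\,dP_i\ge(\lambda-1)a_i.
$$

Hence $\sum_ia_i\le2\Lambda$. Define probability measures $Q_i'$ and $Q_i''$ by the densities

$$
g_i'=g_i1_{G_i^c}+a_i,\qquad g_i''=g_i1_{G_i}+1-a_i.
$$

Since $Q_i'+Q_i''=Q_i+P_i$, Lemma 2 and convexity give

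$$
T_r(Q_i,P_i)\le6T_r(Q_i',P_i)+6T_r(Q_i'',P_i).
$$

One of the two families therefore has total transport cost at least $\eta/12$.

**Step 3: the family $Q_i'$ has cost at least $\eta/12$.** The measure $Q_i'$ is a mixture of $Q_i(\cdot\mid G_i^c)$ and $P_i$. By convexity,

$$
\operatorname{KL}(Q_i'\|P_i)\le\int_{G_i^c}g_i\log g_i\,dP_i-(1-a_i)\log(1-a_i)\le\operatorname{KL}(Q_i\|P_i)-\lambda a_i+a_i.
$$

These divergences sum to at most $u$. Each is at most $2\lambda\le u/2$, because $g_i'\le e^{2\lambda}$. Lemma 1 gives at most five groups, each with total divergence at most $u/2$. One group $I$ has transport cost at least $\tau=\eta/60$. Take $\widetilde Q_i=Q_i'$ on $I$ and $\widetilde Q_i=P_i$ elsewhere.

Under $\widetilde{\mathbf Q}$, the log-likelihood ratio $Y=\sum_{i\in I}\log g_i'$ has mean at most $u/2$. The elementary inequality $x\log^2x\le C\{1+(\log x)_+\}N(x)$ bounds its variance by $C\lambda u$. Chebyshev's inequality gives $\widetilde{\mathbf Q}(Y>u)\le C/\Lambda$. Fix $\Lambda$ so that this is at most $\tau/26$. By (3),

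$$
\mathbf P(B)\ge e^{-u}\,\widetilde{\mathbf Q}(B\cap\{Y\le u\})\ge\tau e^{-u}/26.
$$

**Step 4: the family $Q_i''$ has cost at least $\eta/12$.** Apply Lemma 1 to the $a_i$, with $0<\epsilon<1$ to be chosen. There are at most $5\Lambda/\epsilon$ groups, so one group $I$ has transport cost at least $\tau=\eta\epsilon/(60\Lambda)$. Take $\widetilde Q_i=Q_i''$ on $I$ and $\widetilde Q_i=P_i$ elsewhere.

Let $G$ be the event that $x_i\in G_i$ for at least two indices in $I$. It is empty if $I$ is a singleton. Otherwise $\sum_{i\in I}a_i\le\epsilon$, and $Q_i''(G_i)\le2a_i$ gives $\widetilde{\mathbf Q}(G)\le2\epsilon^2$. Since $\tau$ is linear in $\epsilon$, we can fix $\epsilon$, depending only on $\eta$, so that $2\epsilon^2\le\tau/26$.

Outside $G$, at most one factor of $d\widetilde{\mathbf Q}/d\mathbf P$ exceeds one, so this density is at most $2e^u$. By (3), $\mathbf P(B)\ge\tau e^{-u}/52$. ∎

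### B.3 Proof of Theorem 2

Proposition 2 and the fact that $\alpha(t)\to0$ show that $R(u)$ is finite. Since $T_r$ is nonincreasing in $r$, the same proposition gives

$$
\alpha\{cR(u)\}\ge ce^{-u}\quad\text{whenever }R(u)>0. \tag{4}
$$

Part (b) follows from Lemma 3.

For part (a), fix $r>R(u)$. Any $Q_i\le e^uP_i$ has divergence at most $u$. Lemma 1 splits any family of such measures into groups that satisfy (1), once we put $P_i$ in the unused positions. By the definition of $R(u)$,

$$
\sum_iT_r(Q_i,P_i)\le\frac1{32}\Big\{1+\frac2u\sum_i\operatorname{KL}(Q_i\|P_i)\Big\}. \tag{5}
$$

Let $f$ be $1$-Lipschitz with median $0$, and suppose that $B=\{f\ge r\}$ has $\mathbf P(B)\ge2e^{-u}$. Put $\mathbf Q=\{\mathbf P+\mathbf P(\cdot\mid B)\}/2$. Its density lies between $1/2$ and $e^u/2$, so its conditional laws satisfy $Q_i^x\le e^uP_i$. By convexity, $\operatorname{KL}(\mathbf Q\|\mathbf P)<u/2$. Then (A2) and (5) give a coupling with $E\sum_i\delta_r(x_i,y_i)<1/16$.

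The function $g=\min(1,f_+/r)$ satisfies $|g(x)-g(y)|^2\le\sum_i\delta_r(x_i,y_i)$. Hence $E_{\mathbf Q}g-E_{\mathbf P}g<1/4$. However, this difference equals $(1-E_{\mathbf P}g)/2\ge1/4$, a contradiction. Thus $\mathbf P(f\ge r)<2e^{-u}$. Let $r$ decrease to $R(u)$. ∎

### B.4 Proof of Theorem 1(a)

Let $m$ be the Laplace law, with density $e^{-|s|}/2$. Let $q$ be $F^{-1}$ composed with the distribution function of $m$. Then $q$ is nondecreasing, it pushes $m$ to $P$, and $D(s)=q(s)-q(-s)$ for $s\ge0$.

The next lemma follows the argument of Talagrand (1996), but controls the largest displacement on each unit interval.

**Lemma 4.** *Let $\nu$ be a probability measure with $m/2\le\nu\le e^um$. Let $S$ be the increasing map that pushes $m$ to $\nu$, and put $H_k=\sup_{k\le|s|\le k+1}|S(s)-s|$. Then $H_k\le u+1$ and*

$$
\sum_{k\ge0}e^{-k}\theta(H_k)\le C\operatorname{KL}(\nu\|m). \tag{6}
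$$

*Moreover, for $k\le|s|\le k+1$,*

$$
|q\{S(s)\}-q(s)|\le D(|s|+H_k)-D\{|s|-\min(H_k,1)\}. \tag{7}
$$

*Proof.* By symmetry, consider $s\ge0$. The identity $\nu(S(s),\infty)=e^{-s}/2$ and the bounds on $\nu$ give three cases.

- If $S(s)\ge s$, then $S(s)-s\le u$.
- If $0\le S(s)<s$, then $s-S(s)\le\log2$.
- If $S(s)<0$, then $s\le\log2$ and $S(s)\ge-u$.

Thus $H_k\le u+1$. In the first two cases, (7) follows because $q(t')-q(t)\le D(t')-D(t)$ for $0\le t\le t'$. In the third case $s\le\min(H_k,1)$, so the right side of (7) is $q(s+H_k)-q(-s-H_k)$, which bounds the left side.

Put $v(s)=S(s)-s$. The change of variables formula gives

$$
\frac{d\nu}{dm}\{S(s)\}=\frac{e^{|s+v(s)|-|s|}}{1+v'(s)} \tag{8}
$$

almost everywhere, and $v$ is bounded and Lipschitz. We have $|s+v|-|s|\ge\operatorname{sgn}(s)v$, and integration by parts gives $\int\operatorname{sgn}(s)v\,dm=\int v'dm$. Therefore

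$$
\operatorname{KL}(\nu\|m)\ge\int\{v'-\log(1+v')\}\,dm\ge\frac14\int\theta(|v'|)\,dm .
$$

Let $b_j=\int_{j\le|s|\le j+1}|v'|\,ds$. The function $\theta$ is within a factor two of a convex function, so Jensen's inequality gives $\sum_je^{-j}\theta(b_j)\le C\operatorname{KL}(\nu\|m)$. Data processing for the two half-lines with endpoint $S(0)$ gives

$$
\operatorname{KL}(\nu\|m)\ge-\tfrac12\log\{1-(1-e^{-|v(0)|})^2\}\ge c\,\theta(|v(0)|).
$$

Finally, $H_k\le|v(0)|+\sum_{j\le k}b_j$, and $\theta^{1/2}$ is subadditive. Hence

$$
\{e^{-k}\theta(H_k)\}^{1/2}\le e^{-k/2}\theta(|v(0)|)^{1/2}+\sum_{j\le k}e^{-(k-j)/2}\{e^{-j}\theta(b_j)\}^{1/2}.
$$

Young's convolution inequality yields (6). ∎

We now show that

$$
R_d(u)\le CK_d(u+10). \tag{9}
$$

Write $K=K_d(u+10)$ and $k_*=\lfloor\log d\rfloor$. First take a probability measure $Q$ with $P/2\le Q\le e^uP$, and put $\mathcal H=\operatorname{KL}(Q\|P)$. Apply Lemma 4 to the law $\nu$ with density $(dQ/dP)\circ q$ relative to $m$. Its divergence is $\mathcal H$. For $s\sim m$, the pair $(q\{S(s)\},q(s))$ couples $Q$ and $P$. We bound $d$ times its cost on three regions.

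**Outer region.** The set $|s|>k_*+8$ has mass at most $e^{-7}/d$. Since $\delta_r\le1$, it contributes at most $e^{-7}$.

**Intermediate region.** The set $k_*+1\le|s|\le k_*+8$ has mass at most $1/d$. By (7), the squared displacement there is at most

$$
\{D(k_*+u+9)-D(k_*)\}^2\le w_{k_*}(u+10)\le K^2.
$$

It contributes at most $K^2/r^2$.

**Inner region.** For $0\le k\le k_*$, put

$$
N_k=\lfloor de^{-k}\rfloor,\qquad h_k=\max\{H_k+\min(H_k,1),\,1/N_k\}.
$$

By (7), the set $|s|<k_*+1$ contributes at most $2r^{-2}\sum_kN_kw_k(h_k)$. By (6) and $\sum_k1/N_k\le4$,

$$
\sum_kN_k\theta(h_k)\le C(1+d\mathcal H).
$$

Regard level $k$ as $N_k$ items, each with cost $\theta(h_k)$ and value $w_k(h_k)$. Form as many disjoint bundles of $\lceil1/h_k\rceil$ items as possible. Since $\lceil1/h_k\rceil\le N_k$, these contain at least half of the items. Each bundle costs at most $u+2$.

By Lemma 1, the bundles from all levels can be divided into at most $C(1+d\mathcal H/u)$ groups of cost at most $u+10$. Each group is an allocation, so its value is at most $K^2$. Hence $\sum_kN_kw_k(h_k)\le C(1+d\mathcal H/u)K^2$.

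Adding the three contributions gives

$$
T_r(Q,P)\le\frac{e^{-7}}d+\frac{CK^2}{r^2}\Big(\frac1d+\frac{\mathcal H}u\Big).
$$

Now let $Q_1,\ldots,Q_d$ satisfy (1). Apply this bound to each $(Q_i+P)/2$, and use Lemma 2 and the convexity of the divergence. We obtain

$$
\sum_iT_r(Q_i,P)\le12e^{-7}+CK^2/r^2.
$$

Since $12e^{-7}<1/64$, this proves (9). For $u\ge11$, Theorem 1(a) follows by applying Theorem 2(a) at level $u-10$ to $\pm\xi^T\hat f$. For smaller $u$, it holds after enlarging $C$. ∎

### B.5 Proof of Theorem 1(b)

By Lemma 3, it suffices to prove

$$
\alpha\{cK_d(u)\}\ge ce^{-u}\quad\text{whenever }K_d(u)>0. \tag{10}
$$

Take an allocation with cost at most $u$ and value at least $K_d(u)^2/2$. Write $D=D_++D_-$, where $D_+(s)=q(s_+)-q(0)$ and $D_-(s)=q(0)-q(-s_+)$. Define $w_k^\pm$ using $D_\pm$ in place of $D$. Then $w_k\le2w_k^++2w_k^-$.

After replacing $q(s)$ by $-q(-s)$ if necessary and discarding some levels, we may assume that

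- $\sum_kn_kw_k^+(h_k)\ge cK_d(u)^2$;
- the remaining levels are congruent modulo $13$;
- either all $h_k<1$ or all $h_k\ge1$.

Call level $k$ *active* for coordinate $i$ if $i\le n_ke^k$. It is active for between $n_ke^k/2$ and $n_ke^k\le d$ coordinates. In definitions and bounds for a fixed coordinate $i$, sums and maxima run over its active levels, and are zero if there are none.

We will find $r\ge cK_d(u)$, laws $\nu_i\le e^{u+3}m$ and functions $\phi_i,\psi_i$ such that

$$
\operatorname{KL}(\nu_i\|m)\le C\sum_ke^{-k}\theta(h_k), \tag{11}
$$

$$
\phi_i(s)-\psi_i(t)\le\delta_r\{q(s),q(t)\},\qquad \sum_i\Big(\int\phi_i\,d\nu_i-\int\psi_i\,dm\Big)\ge c. \tag{12}
$$

These imply (10). Indeed, let $Q_i$ be the image of $\nu_i$ under $q$. Then $Q_i\le e^{u+3}P$, and (11) gives $\sum_i\operatorname{KL}(Q_i\|P)\le Cu$. Every coupling of $Q_i$ and $P$ lifts, by conditioning on $q$, to a coupling of $\nu_i$ and $m$. Thus (12) gives $\sum_iT_r(Q_i,P)\ge c$. By Lemma 1, some group of coordinates has total divergence at most $u+3$ and transport cost at least a smaller absolute constant. Proposition 2, at level $u+3$, gives (10).

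**Case 1: all $h_k<1$.** Cover $[(k-1)_+,k+2]$ by a minimal family $\mathcal J_k$ of consecutive closed intervals of length $h_k$, starting at the left endpoint. They lie in $[k-1,k+3]$, so intervals from different levels are disjoint. Let $\ell_J=q(\sup J)-q(\inf J)$.

An increment of $D_+$ over a length $h_k$ is covered by at most two of these intervals. Each interval is needed only for starting points in a set of length at most $2h_k$. Therefore $w_k^+(h_k)\le4h_k\sum_{J\in\mathcal J_k}\ell_J^2$. Summing over all remaining levels, put

$$
r^2=\sum_kn_kh_k\sum_{J\in\mathcal J_k}\ell_J^2\ge cK_d(u)^2.
$$

For coordinate $i$, define

$$
\phi_i(s)=r^{-2}\sum_k\sum_{J\in\mathcal J_k}\ell_J^21(s\ge\sup J),\qquad
\psi_i(t)=r^{-2}\sum_k\sum_{J\in\mathcal J_k}\ell_J^21(t>\inf J).
$$

Both functions take values in $[0,1]$, because $n_kh_k\ge1$. An interval $J$ contributes positively to $\phi_i(s)-\psi_i(t)$ only if $J\subset[t,s]$. The corresponding $\ell_J$ sum to at most $q(s)-q(t)$. This proves the first part of (12).

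Let $\zeta$ equal $2$ on $[-2,3]$, vanish outside $[-6,7]$, and be affine on the two remaining intervals. Let $\nu_i$ be the image of $m$ under the increasing bijection $s\mapsto s+\sum_kh_k\zeta(s-k)$. By (8), its log-density has absolute value at most $3h_k$ on $[k-6,k+7]$, and vanishes outside these intervals. Hence $\nu_i\le e^3m$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives (11).

For $J\in\mathcal J_k$, the bijection sends $\inf J-h_k$ to $\sup J$. Consequently,

$$
\nu_i[\sup J,\infty)-m(\inf J,\infty)=m[\inf J-h_k,\inf J]\ge h_ke^{-k-3}/2.
$$

Multiplying by $\ell_J^2/r^2$ and summing over intervals, levels and coordinates proves the second part of (12).

**Case 2: all $h_k\ge1$.** Put $a_k=(k-1)_+$, $b_k=k+1+h_k$ and $\ell_k=q(b_k)-q(a_k)$. Then $w_k^+(h_k)\le2\ell_k^2$. Summing over all remaining levels, put $r^2=\sum_kn_k\ell_k^2\ge cK_d(u)^2$. For coordinate $i$, define

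$$
\phi_i(s)=r^{-2}\max_k\ell_k^21(s\ge b_k),\qquad \psi_i(t)=r^{-2}\max_k\ell_k^21(t>a_k).
$$

Both take values in $[0,1]$. Suppose $\phi_i(s)>0$, with the maximum attained at $k$. If $t>a_k$, then $\psi_i(t)\ge\phi_i(s)$. Otherwise $q(s)-q(t)\ge\ell_k$. This proves the first part of (12).

Let $\beta_k=3e^{-a_k}/4$. The spacing of the levels ensures that $\sum_k\beta_k<1$. Define

$$
\nu_i=\Big(1-\sum_k\beta_k\Big)m+\sum_k\beta_k\,m(\cdot\mid s\ge b_k).
$$

Then

$$
\int\phi_i\,d\nu_i-\int\psi_i\,dm\ge r^{-2}\sum_k(\beta_k-e^{-a_k}/2)\ell_k^2\ge\frac1{4r^2}\sum_ke^{-k}\ell_k^2 .
$$

The sum over $i$ is at least $1/8$, proving the second part of (12).

The density of $\nu_i$ is at most $1+\Gamma$, where $\Gamma=\sum_k\gamma_k$ and $\gamma_k(s)=\frac32e^{b_k-a_k}1(s\ge b_k)$. Since $h_k\ge1$ and $\sum_kh_k\le u$, we have $\sum_ke^{h_k}\le e^u$. Hence $1+\Gamma\le1+\frac32e^{u+2}\le e^{u+3}$.

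To prove (11), use $\gamma_j\le Ce^{h_j}$ for $j<k$ and $\gamma_j(s)\le Ce^{s-j}$ for $j\ge k$. For $s\ge b_k$, this gives

$$
\log\{1+\Gamma(s)\}\le C\sum_{j<k}h_j+C+s-k.
$$

Under $m(\cdot\mid s\ge b_k)$, the mean of $s-k$ is $h_k+2$. Also $\int\log(1+\Gamma)\,dm\le\sum_k\beta_k$. Therefore

$$
\operatorname{KL}(\nu_i\|m)\le\int\log(1+\Gamma)\,d\nu_i\le C\sum_ke^{-k}\sum_{j\le k}h_j\le C\sum_je^{-j}h_j,
$$

which is (11). ∎

### B.6 Proofs of Theorem 3 and Corollary 1

The radius $R_d(u)$ is nondecreasing in $d$, since one may take $Q_i=P$ in any added coordinate.

**Necessity.** Suppose that, for some $n$ and $M>0$, we have $\mathcal L_dR_{\lfloor d/n\rfloor}(3)\le M$ along a subsequence. Divide the coordinates into at most $2n$ groups of size at most $\lfloor d/n\rfloor$. Let $f_0$ be a real $\mathcal L_d$-Lipschitz function. Define $f_j$ as the smallest median of $f_{j-1}$ over group $j$, with later groups held fixed. Each $f_j$ is $\mathcal L_d$-Lipschitz, and the last is constant.

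By Theorem 2(a), conditionally on later groups, $|f_{j-1}-f_j|\le M$ with probability at least $1-4e^{-3}>1/2$. Integrating over the groups in order shows that $f_0(z)$ has mass at least $4^{-n}$ in an interval of length $4nM$. Such laws cannot converge to the uniform law on a sufficiently long interval. By (9), the condition with $K$ is also necessary.

**Sufficiency.** Finitely supported laws are weakly dense. It therefore suffices to treat a target $\pi$ with $N\ge2$ atoms, whose support has diameter $\Delta$. Fix $n$.

By (4), or by (10) for the condition with $K$, there is an $\mathcal L_d$-Lipschitz function $g$ of $\lfloor d/n\rfloor$ coordinates with median $0$ and $\Pr(g\ge M_d)\ge c$, where $M_d\to\infty$ and $c\le1/2$. Some interval $(t,t+\Delta)\subset(0,M_d)$ contains $g$ with probability at most $1/\lfloor M_d/\Delta\rfloor$. The events $\{g\le t\}$ and $\{g\ge t+\Delta\}$ each have probability at most $1-c$.

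Apply $g$ to $n$ disjoint groups of coordinates. The resulting $2^n$ events each have probability at most $(1-c)^n$, and their total probability tends to one. They are at mutual distance at least $\Delta/\mathcal L_d$.

Assign these events in turn to the atoms of $\pi$, filling the mass of one atom before moving to the next. The resulting map is $\mathcal L_d$-Lipschitz on their union. By Kirszbraun's theorem, it extends to the whole latent space with the same constant. Its law is within $N(1-c)^n+o(1)$ of $\pi$ in total variation.

By Proposition 1, the Prokhorov distance from $\pi$ to the laws generated by $\mathcal L_d$-Lipschitz networks has upper limit at most $N(1-c)^n$. Since $n$ is arbitrary, this distance tends to zero. ∎

**Proof of Corollary 1.** By Theorem 3 and monotonicity, universality fails exactly when $R_d(3)$ is bounded. If it is bounded, Theorem 2(a) for $\operatorname{dist}(\cdot,A)$ and (A4) give a Poincaré inequality. Conversely, a Poincaré inequality makes $\alpha(t)$ tend to zero uniformly in $d$, and (4) then bounds $R_d(3)$. ∎

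## C. Details on the Illustrations

**Smooth unbounded priors.** Suppose $D(s+h)-D(s)\le\omega(h)$ for $s\le1+\log d$ and $h\le u$, with $\omega^2/\theta$ nondecreasing. Definition 1 then gives $K_d(u)\le\sqrt2\,\omega(u)$.

In the first three rows of the table, $D'(s)$ has order $(1+s)^{-1/2}$, $(1+s)^{1/\beta-1}$ and $e^{s/\kappa}$. We may take $\omega(h)$ proportional to

$$
\theta(h)^{1/2},\qquad h(u+\log d)^{1/\beta-1},\qquad d^{1/\kappa}(e^{h/\kappa}-1),
$$

respectively. For the lower bounds, take one level with $n_k=1$ and $h_k=u$. Use $k=0$ in the Gaussian case and $k=\lfloor\log d\rfloor$ otherwise.

**Bounded priors.** For random signs, $w_0(h)=4\min(h,1)$ and all other $w_k$ vanish. For the density proportional to $|x|^a$, we have $D(s)=2(1-e^{-s})^{1/(1+a)}$. Levels $k\ge2$ and shifts $h\ge1$ contribute at most $C_au$. For $h\le1$, the function $w_0(h)$ has order $h^2\log(e/h)$ if $a=1$, and order $h^{1+2/(1+a)}$ if $a>1$. The same upper bounds hold for $w_1$. In each case the optimal order is attained by $n_0=d$ and $h_0=(u/d)^{1/2}$.

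**Sub-Gaussian priors.** Here $D(s)^2\le C(1+s)$. Monotonicity of $D$ gives $w_k(h)\le\min(h,2)D(k+1+h)^2$, and hence

$$
w_k(h)\le C(1+k)\theta(h)^{1/2}+C\theta(h).
$$

Since $\sum_kn_k(1+k)^2\le Cd$, the Cauchy–Schwarz inequality gives $K_d(u)^2\le C\{(du)^{1/2}+u\}$.

**Gaussian mixture.** Here $D(3)\le Ca$ and $D'\le Ce^{a^2/2}$, while $D'\le C$ on $[1,\infty)$. At $u=1$ all shifts are at most one, and levels $k\ge2$ contribute at most $C$. For $k\le1$,

$$
w_k(h)\le\min\Big\{hD(3)^2,\ h^2\int_0^3D'(s)^2ds\Big\}\le Ca^2\min(h,e^{a^2/2}h^2).
$$

Together with $n_kh_k^2\le1$ and $n_k\le d$, this gives the upper bound.

For the lower bound, take $n_0=\min(d,\lfloor e^{a^2}\rfloor)$ and $h_0=n_0^{-1/2}$. The density is at most $Ce^{-a^2/2}$ on $[-1/a,1/a]$, so $D(h_0/2)\ge c/a$. It follows that $n_0w_0(h_0)\ge n_0h_0D(h_0/2)^2/2\ge cn_0^{1/2}/a^2$.
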